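\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Act}{\mathbb U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\sF}{\mathfrak F}
\newcommand{\sG}{\mathfrak G}
\newcommand{\sP}{\mathfrak P}
\newcommand{\mm}{\mathsf m}
\newcommand{\one}{\mathbf 1}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
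\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{Classification of White-Noise Limits of Optimal Drift Control under Independent Stationary Gaussian Noises via Preview Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers are designed for Brownian models and used on systems whose noise is only near-Brownian. Such a noise can reveal part of its own future, and then the usual Brownian control problem is not the limit of the true ones. We determine all possible limits when the control acts on the drift, the noise is observed from time zero, and the noise has independent Gaussian components with stationary increments that converge to Brownian motion in the rough paths topology. Along a subsequence, the optimal finite horizon and discounted costs converge to those of a Brownian problem with \emph{preview}: at time $t$ the controller sees the $i$th component up to time $t+p_i(t)$, where $p_i$ is deterministic and nondecreasing. Every such function occurs. Near-optimal controls for the true system are obtained by feeding linear predictions of the noise to a preview policy. The preview equals half the limiting excess Fisher information about a constant drift. For uniformly bounded spectral densities with uniformly Lipschitz logarithms, it is given by an optimal stopping problem for the Cauchy process on the frequency axis. We also compute it for a class of mollified Brownian motions. There a single stop band, although it recedes to infinite frequency, leaves a preview that grows linearly in time.
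\end{abstract}

\section{Introduction}

Physical disturbances are not white. One nevertheless replaces them by white noise, solves the resulting diffusion control problem, and applies the solution to the true system. To justify this, one needs to know what the true control problem converges to as its noise $\xi^n$ approaches a Brownian motion $W$.

Pradhan, Selk and Y\"uksel \cite{PSY} studied this question for noises that converge in the rough paths topology. They proved that a near-optimal Lipschitz feedback for the Brownian model is near optimal for the true model among feedbacks with a fixed Lipschitz bound. Their problem statement \cite[Section 2.4]{PSY} asks for more: a comparison with all controls adapted to the true noise. Such controls can use the past of the noise to predict its future, and the rough paths topology does not measure how well this can be done. The existing theory leaves the limit of the true problems undetermined, for the following reasons.

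\begin{itemize}
\item \textbf{Mixing assumptions.} The wide-band noise theory of Kushner and Runggaldier \cite{KR,Kushner} works under conditions that make the noise asymptotically a martingale in its own filtration. The limit is then the usual diffusion problem. Other limits are excluded by hypothesis.

\item \textbf{Abstract limits.} Extended weak convergence \cite{Aldous} and the adapted topologies \cite{BBBE} keep track of information. They do not say which information structures arise as limits of a given class of noises, or how to find the limit from a spectrum.

\item \textbf{Prediction for a fixed process.} Prediction from a finite window is described by Krein's theory of strings \cite{DM}. Degenerate spectra are known to give perfect or very accurate prediction \cite{Dok,BGT}. These results concern one process, whereas we need the information that survives along a sequence of processes that become white.
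\end{itemize}

In this paper we solve the problem for noises whose components are independent Gaussian processes with stationary increments. One might expect the limiting controller to receive noisy signals about the future of $W$. This does not happen. Each component is known exactly up to a deterministic horizon, and nothing is known about its later increments. The limits are therefore problems with preview. Bank and Bielert \cite{BB} recently derived Hamilton--Jacobi--Bellman equations for problems of this kind, taking the look-ahead as given. The case of infinite preview is the pathwise control problem of \cite{DFG}. In our setting nobody is given any look-ahead. It emerges as the limit of problems in which all controls are adapted.

Our analysis borrows from several parts of spectral theory. The division argument in Section \ref{sec:01} is a standard device in de Branges' theory \cite{dB}. The continuity theorems for strings \cite{Kas} and for chains of de Branges spaces \cite{ELS,ELW} are close relatives of Proposition \ref{prop:01}, which we prove directly. Those theorems index a chain by the size of its reproducing kernel. A controller indexes it by the length of the observation window, and the preview measures the discrepancy between the two. The effect of spectral gaps on Christoffel functions is known for orthogonal polynomials \cite{MNT,Totik} and Schr\"odinger operators \cite{Eich}, and Theorem \ref{thm:moll} is a counterpart of those results. The use of an obstacle problem to construct entire functions of prescribed type goes back to Koosis \cite{Koosis}. The compactness argument in Theorem \ref{thm:limit} follows the weak convergence method of \cite{Kushner}.

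\medskip
\noindent{\bf Contributions.} For the class of noises just described, converging in the rough paths topology, and for control in the drift, we prove the following.
\begin{itemize}
\item \textbf{Classification.} The subsequential limits of the optimal costs are exactly the optimal costs of the Brownian problems with nondecreasing previews $p_1,\dots,p_d$. Different previews give different problems (Theorem \ref{thm:class}).
\item \textbf{Design.} A near-optimal preview policy, fed with linear predictions of the noise, is near optimal for the true system among all admissible controls (Theorem \ref{thm:limit}).
\item \textbf{Computation.} For each component, $t+2p(t)$ is the limit of the Fisher information about a constant drift on $[0,t]$ (Theorem \ref{thm:exist}). For uniformly bounded, uniformly log-Lipschitz spectral densities, $2p(t)$ is the limiting value of an optimal stopping problem (Theorem \ref{thm:stop}).
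\item \textbf{Wide-band noise.} For mollified Brownian motion, under a tail condition on the transfer function and a mild condition on its zero set, $p(t)=\kappa t$ with an explicit $\kappa$. The constant is positive exactly when the mollifier has a stop band (Theorem \ref{thm:moll}). In that case the goal stated in \cite[Section 2.4]{PSY} fails (Example \ref{ex:loss}).
\end{itemize}

\section{Description of the Problem}

\subsection{True Model and Idealized Models}

\noindent\textbf{True Model:}
\begin{equation}\label{true}
dX(t)=b(X(t),U_t)\,dt+\sigma(X(t))\,d\bxi^n(t),\qquad X(0)=x\in\R^m .
\end{equation}
This is a rough differential equation, solved path by path. The action space $\Act$ is a compact metric space. A relaxed control is a measurable map $U:[0,\infty)\to\cP(\Act)$, identified with the measure $U_t(d\zeta)\,dt$, and $b(x,U_t)=\int b(x,\zeta)\,U_t(d\zeta)$. A random relaxed control is \emph{admissible} if, for each $t>0$, its restriction to $[0,t]$ is measurable with respect to $\sF^n_t=\sigma(\xi^n(s):0\le s\le t)$.

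Fix $\gamma\in(1/3,1/2)$. We assume the following about the noise.
\begin{itemize}
\item[(N1)] The components $\xi^{n,1},\dots,\xi^{n,d}$ are independent, continuous, centered Gaussian processes on $\R$. They have stationary increments and vanish at $0$.
\item[(N2)] The process $\xi^n$ has a geometric $\gamma$-H\"older rough path lift $\bxi^n$. On every $[0,T]$, it converges in law to the Stratonovich lift $\mathbf W$ of a standard Brownian motion $W$.
\end{itemize}

\noindent\textbf{Idealized Model with Preview:} Let $\sP$ be the set of nondecreasing right-continuous functions from $(0,\infty)$ to $[0,\infty]$. For $p=(p_1,\dots,p_d)\in\sP^d$, consider
\begin{equation}\label{ideal}
dX(t)=b(X(t),U_t)\,dt+\sigma(X(t))\,d\mathbf W(t),\qquad X(0)=x .
\end{equation}
Admissibility is defined as before, with $\sF_t^n$ replaced by
\[
\sG_t=\sigma\big(W^i(s):\ 0\le s\le t+p_i(t),\ 1\le i\le d\big).
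\]
For $p=0$ this is the usual controlled Stratonovich diffusion.

The coefficients, the running cost $c$ and the terminal cost $H$ satisfy the following.
\begin{itemize}
\item[(A1)] $\sigma\in C_b^3(\R^m;\R^{m\times d})$. The drift $b$ is bounded, continuous, and Lipschitz in $x$ uniformly in $\zeta$.
\item[(A2)] $c:\R^m\times\Act\to\R$ and $H:\R^m\to\R$ are bounded and continuous.
\end{itemize}
We do not assume that $\sigma$ is nondegenerate.

\subsection{Cost Evaluation Criteria}

We consider the discounted cost, with $\alpha>0$, and the finite horizon cost, with $T>0$:
\[
\E\int_0^\infty e^{-\alpha t}c(X(t),U_t)\,dt,\qquad\qquad
\E\Big[\int_0^T c(X(t),U_t)\,dt+H(X(T))\Big].
\]
By a \emph{problem} we mean a choice of $m,\Act,x,b,\sigma,c,H$ satisfying (A1)--(A2), together with one of these criteria. For a given problem, $J^n(U)$ and $J(U)$ denote the costs of $U$ in \eqref{true} and \eqref{ideal}. Their infima over all admissible controls are $V^n$ and $V(p)$.

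\subsection{Problem Statement}

We ask three questions. What are the possible limits of $V^n$? How can the limit be read off from the spectrum of the noise? How does one construct controls $U^n$ with
\[
J^n(U^n)\le V^n+2\delta\qquad\text{for all large }n\,?
\]
The answers use the following notion.

\begin{definition}\label{def:prev}
A sequence of scalar noises $\xi^n$ \textbf{has preview} $p\in\sP$ if, for every continuity point $t$ of $p$ and every $s\ge0$,
\begin{equation}\label{prev}
\E[\xi^n(s)\mid\sF^n_t]-\xi^n\big(s\wedge(t+p(t))\big)\longrightarrow0\quad\text{in }L^2 .
\end{equation}
A sequence satisfying (N1) has preview $p\in\sP^d$ if its $i$th component has preview $p_i$ for each $i$.
\end{definition}

Continuity refers to the topology of $[0,\infty]$. If the covariances converge to the Brownian covariance, \eqref{prev} determines $p(t)$, so the preview is unique. Below, $A$ denotes a constant that may change from line to line.

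\section{Supporting Results on Rough Paths and Prediction}

\subsection{Background: Rough Differential Equations}

See \cite{FH} for rough paths theory. We use the theorem on equations with controlled drift in the appendix of \cite{DFG}, with action space $\cP(\Act)$. It states that, under (A1), the equation has a unique solution for every geometric $\gamma$-H\"older rough path $\mathbf x$ and every measurable control, and that the solution is continuous in $\mathbf x$, uniformly in the control. Relaxed controls on $[0,T]$ form a compact metrizable space under weak convergence.

\begin{lemma}\label{lem:cont}
Suppose (A1)--(A2) hold. For $\alpha\ge0$ and $T<\infty$, the pathwise cost
\[
\Gamma(\mathbf x,U)=\int_0^Te^{-\alpha t}c(X(t),U_t)\,dt+H(X(T))
\]
is bounded and jointly continuous.
\end{lemma}
\begin{proof}
For a smooth driver, $U\mapsto X$ is continuous in the uniform norm, by the Arzel\`a--Ascoli theorem and uniqueness for ordinary differential equations. A geometric rough path is a limit of smooth drivers, and the solutions converge uniformly in $U$. Hence $X$ is continuous in $U$ for every $\mathbf x$. It is also continuous in $\mathbf x$ uniformly in $U$, so it is jointly continuous. The claim follows from (A2).
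\end{proof}

\subsection{Background: Spectral Representation}

Let $\cB$ be the space of compactly supported complex functions of bounded variation on $\R$, and put $\hat g(z)=\int e^{izs}g(s)\,ds$. A scalar noise $\xi^n$ as in (N1) has an even spectral measure $\mu_n$ with $\int(1+\lambda^2)^{-1}d\mu_n<\infty$, such that
\[
\E|\xi^n(g)|^2=\int|\hat g|^2\,d\mu_n,\qquad \xi^n(g):=\int g\,d\xi^n,\quad g\in\cB .
\]
Brownian motion has $\mu=d\lambda/2\pi$. Spectral densities are taken with respect to $\mu$, so white noise has density $1$. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for $L^2(\mu_n)$. We omit the index for $L^2(\mu)$ and for $L^2(\R,ds)$, which the Fourier transform identifies.

\begin{lemma}\label{lem:rough}
Suppose (N1) holds and the components have integrable spectral densities $f^i_n$ that are uniformly bounded and converge to $1$ almost everywhere. Then the canonical lifts satisfy (N2).
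\end{lemma}
\begin{proof}
Realize $\xi^{n,i}(g)=\int T^i_ng\,dW^i$, where $T^i_n$ is the Fourier multiplier $(f^i_n)^{1/2}$. These operators are uniformly bounded on $L^2(\R)$ and converge strongly to the identity. For $i\ne j$, the iterated integral over $[s,t]$ is the double Wiener integral of $(T_n^i\otimes T_n^j)\one_{\{s<u<v<t\}}$. For $i=j$ it is half the squared increment. Thus both levels converge in $L^2$ to those of $\mathbf W$, with $L^2$ norms at most $A|t-s|^{1/2}$ and $A|t-s|$. Equivalence of moments in a finite Wiener chaos and Kolmogorov's criterion \cite[Theorem 3.1]{FH} bound the $\gamma'$-H\"older rough path norms in probability, uniformly in $n$, for $\gamma<\gamma'<1/2$. Interpolation gives convergence in probability in the $\gamma$-H\"older topology.
\end{proof}

For prediction we need only the following consequence of (N2).

\begin{lemma}
Under (N1)--(N2), each component satisfies
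\begin{equation}\tag{W}\label{W}
(1+\lambda^2)^{-1}\mu_n\longrightarrow(1+\lambda^2)^{-1}\mu\quad\text{weakly, as finite measures.}
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi_n(t)=\Var\xi^n(t)=\int(2-2\cos t\lambda)\lambda^{-2}d\mu_n$. Gaussianity and (N2) give $\psi_n(t)\to|t|$ and $\sup_n\sup_{[0,1]}\psi_n<\infty$. Since $\sqrt{\psi_n}$ is subadditive, $\psi_n(t)\le A(1+t^2)$. Now
\[
\frac12\int e^{-|s|}\psi_n(t+s)\,ds-\psi_n(t)=2\int\frac{\cos t\lambda}{1+\lambda^2}\,d\mu_n .
\]
Dominated convergence and L\'evy's continuity theorem finish the proof.
\end{proof}

Let $\mathcal D$ be the space of continuous functions on $\R$ that are $O(1/|\lambda|)$ at infinity. It contains $\hat g$ for $g\in\cB$, and $(\lambda-z)^{-1}$ for nonreal $z$. Under \eqref{W}, $\langle\cdot,\cdot\rangle_n\to\langle\cdot,\cdot\rangle$ on $\mathcal D$. For $\Psi_n\in L^2(\mu_n)$ and $\Psi\in L^2(\mu)$, write $\Psi_n\wto\Psi$ if $\sup_n\|\Psi_n\|_n<\infty$ and $\langle\Phi,\Psi_n\rangle_n\to\langle\Phi,\Psi\rangle$ for all $\Phi\in\mathcal D$. We use two facts.
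\begin{itemize}
\item[(a)] If $\sup_n\|\Psi_n\|_n<\infty$, then a subsequence converges in this sense. Indeed, the measures $(1+|\lambda|)^{-1}\overline{\Psi_n}\,\mu_n$ are bounded and tight by the Cauchy--Schwarz inequality, and any limit defines a bounded functional on $L^2(\mu)$.
\item[(b)] Let $F_n$ be continuous, with $\sup_n\|F_n\|_n<\infty$ and $F_n\to F$ locally uniformly. Then $\|F\|\le\liminf\|F_n\|_n$ and $F_n\wto F$. If $\Psi_n\wto\Psi$ and $z\notin\R$, then also $\langle F_n/(\lambda-z),\Psi_n\rangle_n\to\langle F/(\lambda-z),\Psi\rangle$. These limits are clear after inserting a continuous cutoff. By Cauchy--Schwarz, the region $|\lambda|>R$ contributes uniformly little to the pairings when $R$ is large.
\end{itemize}

Besides the Paley--Wiener theorems, we use three classical results.
\begin{itemize}
\item \emph{Krein's theorem} \cite[Lecture 16]{Levin}. If an entire function is of bounded type (a quotient of bounded analytic functions) in both the upper and the lower half-plane, then it has exponential type.
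\item \emph{Titchmarsh's convolution theorem} \cite{Titch}. If $g_1,g_2\in L^1(0,r)$ and $\int_0^vg_1(v-s)g_2(s)\,ds=0$ for a.e.\ $v\in(0,r)$, then $g_j=0$ a.e.\ on $(0,r_j)$ for some $r_1,r_2\ge0$ with $r_1+r_2\ge r$.
\item \emph{H\"ormander's theorem} \cite[Theorem 4.4.2]{Hor}. If $\Phi$ is subharmonic on $\C$ and $\int_\C|\omega|^2e^{-\Phi}<\infty$, then $\bar\partial\Theta=\omega$ has a solution with $\int_\C|\Theta|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int_\C|\omega|^2e^{-\Phi}$.
\end{itemize}

\subsection{A Zero--One Law for Prediction}\label{sec:01}

Fix $t>0$ and center the observation window. Let
\[
\cE_t=\{\hat g:\ g\in\cB,\ \supp g\subset[-t/2,t/2]\},\qquad
K^t_n(z)=\sup\{|F(z)|^2:\ F\in\cE_t,\ \|F\|_n\le1\}.
\]
Let $Z_n$ be the closure of $\cE_t$ in $L^2(\mu_n)$, and let $\Pi_n$ be the orthogonal projection onto $Z_n$. Under the isometry $\xi^n(g)\mapsto\hat g$, the operator $\Pi_n$ is conditional expectation given the increments of $\xi^n$ in the window.

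\begin{proposition}\label{prop:01}
Suppose \eqref{W} holds. Along a subsequence, there is $\ell\in[t/2,\infty]$ such that
\begin{equation}\label{01}
\big\|\Pi_n\hat g-(g\one_{[-\ell,\ell]})^{\wedge}\big\|_n\to0\qquad\text{for all }g\in\cB .
\end{equation}
Whenever \eqref{01} holds with $\ell<\infty$, we have $K_n^t(z)\to\int_{-\ell}^{\ell}e^{-2s\im z}ds$ for all $z\in\C$.
\end{proposition}

\begin{proof}
Since $\|\hat g\|_n\to\|g\|$ on $\cB$, a diagonal argument gives a subsequence and an operator $0\le\Pi\le I$ on $L^2(\R)$ with $\langle\Pi_n\hat g_1,\hat g_2\rangle_n\to\langle\Pi g_1,g_2\rangle$ for all $g_1,g_2\in\cB$. By (a), $\Pi_n\hat g\wto\widehat{\Pi g}$. Expanding the square shows that \eqref{01} holds if and only if $\Pi$ is multiplication by $\one_{[-\ell,\ell]}$. If $\Pi=I$, take $\ell=\infty$. From now on assume $\Pi\ne I$.

\emph{Step 1: division.} For compactly supported $g\in L^2(\R)$ and $z\in\C$, Fubini's theorem gives
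\begin{equation}\label{div}
\frac{\hat g(\lambda)-\hat g(z)}{\lambda-z}=\widehat{g_z}(\lambda),\qquad
g_z(s)=\begin{cases} i\int_0^\infty g(s+u)e^{izu}\,du,& s>0,\\[2pt] -i\int_{-\infty}^0 g(s+u)e^{izu}\,du,& s<0.\end{cases}
\end{equation}
In particular, this operation preserves $\cE_t$. For $\phi\in\cB$ put $\Psi_n=(I-\Pi_n)\hat\phi$ and $h=(I-\Pi)\phi$, so that $\Psi_n\wto\hat h$. Since $\Psi_n\perp\cE_t$, for $F\in\cE_t$ and nonreal $z$ we have
\begin{equation}\label{key}
F(z)D_n(z)=\Big\langle\frac{F}{\lambda-z},\Psi_n\Big\rangle_n,\qquad D_n(z):=\Big\langle\frac1{\lambda-z},\Psi_n\Big\rangle_n .
\end{equation}
Moreover $D_n(z)\to D(z):=\langle(\lambda-z)^{-1},\hat h\rangle$.

\emph{Step 2: compactness.} Choose $\phi$ with $h\ne0$. Then the Cauchy integral $D$ is not identically zero in at least one half-plane. We treat the upper one, as the other case is symmetric. Fix $R>1$ and $y_0\ge R+1$ with $D(iy_0)\ne0$.

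For $\im z>0$ we have $|\lambda+i|/|\lambda-z|\le2|z+i|/\im z$. Hence the analytic function $D_n(z)/(z+i)$ is bounded by $A/y$ on $\{\im z\ge y\}$. The logarithm of its modulus at $iy_0$ is bounded below for large $n$, and is at most the Poisson integral of the same logarithm over the line $\im z=y$. Therefore, for large $n$,
\[
\int_{-R}^R\log^+\frac1{|D_n(x+iy)|}\,dx\le A_R(1+|\log y|),\qquad 0<y\le R .
\]
If $F\in\cE_t$ and $\|F\|_n\le1$, then \eqref{key} gives $|F(z)D_n(z)|\le A/\im z$. So $\int_{-R}^R\log^+|F(x+iy)|\,dx$ obeys a bound of the same form. The reflection $F(z)\mapsto F(-z)$ preserves $\cE_t$ and $\|\cdot\|_n$, so the bound also holds below the real axis. Integrate in $y$ and apply the area mean inequality to the subharmonic function $\log^+|F|$. We obtain $\sup_{|z|\le R-1}|F(z)|\le A_R$ for all large $n$ and all such $F$.

Thus every sequence $F_n\in\cE_t$ with $\sup\|F_n\|_n<\infty$ has a subsequence that converges locally uniformly on $\C$. Call any such subsequential limit $F$ a \emph{limit function}. By (b), $F\in L^2(\mu)$, and for \emph{every} $\phi\in\cB$,
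\begin{equation}\label{keylim}
F(z)D(z)=\Big\langle\frac F{\lambda-z},\hat h\Big\rangle,\qquad z\notin\R .
\end{equation}
Cauchy integrals of $L^1$ and $L^2$ functions are of bounded type. With our chosen $\phi$, \eqref{keylim} shows that $F$ is of bounded type in the upper half-plane. The same is true of the limit function $F(-z)$. By the theorems of Krein and Paley--Wiener, $F=\hat g$ for a compactly supported $g\in L^2(\R)$.

\emph{Step 3: separation of supports.} Let $\hat g$ be a limit function, and let $h=(I-\Pi)\phi$ with $\phi\in\cB$ arbitrary. By \eqref{div} and \eqref{keylim}, for all nonreal $z$,
\[
0=\langle g_z,h\rangle=i\int e^{izu}\chi(u)\,du,\qquad
\chi(u)=\begin{cases}\int_0^\infty g(s+u)\overline{h(s)}\,ds,&u>0,\\[2pt]-\int_{-\infty}^0g(s+u)\overline{h(s)}\,ds,&u<0.\end{cases}
\]
The function $\chi$ is bounded and has compact support, so $\chi=0$ a.e. Suppose $r=\max\supp g>0$. For $0<v<r$, the number $\chi(r-v)$ is the convolution of $g(r-\cdot)$ and $\bar h$ over $(0,v)$. The first factor does not vanish a.e.\ on any interval $(0,r_1)$ with $r_1>0$. By Titchmarsh's theorem, $h=0$ a.e.\ on $(0,r)$. The same argument applies on the negative half-line.

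Let $\ell$ be the supremum of $|s|$ over $s\in\supp g$ and over all limit functions $\hat g$. The limit functions include $\cE_t$ and are closed under reflection. Hence $\ell\ge t/2$, and $(I-\Pi)\phi=0$ on $(-\ell,\ell)$ for every $\phi\in\cB$. In particular $\ell<\infty$. On the other hand, $\Pi_n\hat\phi$ is within $1/n$ of an element of $\cE_t$. By (b), $\widehat{\Pi\phi}$ is a limit function, so $\Pi\phi=0$ outside $[-\ell,\ell]$. Together these give $\Pi\phi=\phi\one_{[-\ell,\ell]}$.

\emph{Step 4: the kernel.} Apply Step 2 to nearly extremal functions for $K_n^t(z)$. Every limit is $\hat g$ with $\|g\|\le1$ and $\supp g\subset[-\ell,\ell]$. Cauchy--Schwarz then gives the upper bound for $\limsup K_n^t(z)$. For the lower bound, take $\phi(s)=\overline{e^{izs}}\one_{[-\ell,\ell]}(s)$. By \eqref{01} there are $F_n\in\cE_t$ with $\|F_n-\hat\phi\|_n\to0$. Their only possible limit function is $\hat\phi$. Thus $F_n(z)\to\hat\phi(z)=\|\phi\|^2$ and $\|F_n\|_n\to\|\phi\|$, so $\liminf K_n^t(z)\ge\|\phi\|^2$.
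\end{proof}

\begin{remark}
Stationarity is essential. Let $N$ be a standard normal variable independent of $W$. The Gaussian processes $W((t-1/n)^+)+(W(1)+N)\min(t,1/n)$ converge to $W$. They immediately reveal the noisy signal $W(1)+N$, which is not of the form in \eqref{01}.
\end{remark}

\section{Preview Functions of Near-Brownian Noise Processes}

\subsection{Existence and Fisher Information}

For a scalar noise, put
\[
I_n(t)=\sup\Big\{\Big(\int g\Big)^2:\ g\in\cB\text{ real},\ \supp g\subset[0,t],\ \Var\xi^n(g)\le1\Big\}=K_n^t(0).
\]
This is the Fisher information about $\vartheta$ in the observation $(\xi^n(s)+\vartheta s)_{0\le s\le t}$. For Brownian motion it equals $t$.

\begin{theorem}\label{thm:exist}
Let $\xi^n$ be scalar noises satisfying (N1) and \eqref{W}.
\begin{itemize}
\item[(i)] Some subsequence has a preview $p\in\sP$.
\item[(ii)] If $\xi^n$ has preview $p$, then at each continuity point $t$ of $p$ and for each $y>0$,
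\begin{equation}\label{kernel}
K^t_n(iy)\longrightarrow y^{-1}\sinh\big((t+2p(t))y\big).
\end{equation}
\item[(iii)] The sequence has preview $p\in\sP$ if and only if $I_n(t)\to t+2p(t)$ at each continuity point $t$ of $p$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Shift the window to $[0,t]$ and put $p_0(t)=\ell-t/2$. Then \eqref{01} reads
\begin{equation}\label{shifted}
\E[\xi^n(g)\mid\sF_t^n]-\xi^n\big(g\one_{[-p_0(t),\,t+p_0(t)]}\big)\to0\quad\text{in }L^2,\qquad g\in\cB .
\end{equation}
Choose a subsequence along which this holds for all rational $t$. Suppose it holds at two times $t<t'$. By stationarity, the window $[t'-t,t']\subset[0,t']$ asymptotically determines the increments up to time $t'+p_0(t)$. Hence $p_0(t')\ge p_0(t)$.

Define $p(t)=\inf\{p_0(t'):t'>t\text{ rational}\}$, and let $t$ be a continuity point of $p$. Along any further subsequence for which \eqref{shifted} holds at $t$, the monotonicity just proved forces the value $p(t)$. So \eqref{shifted} holds at $t$ with this value and without further extraction. Taking $g=\one_{[0,s]}$ gives \eqref{prev}.

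(ii) We also treat $y=0$, where the right side of \eqref{kernel} is read as $t+2p(t)$. By \eqref{prev}, every subsequential value of $\ell$ equals $t/2+p(t)$. So \eqref{01} holds along the whole sequence, and Proposition \ref{prop:01} covers the case $p(t)<\infty$.

Let $p(t)=\infty$. If $p$ is finite on $(0,t)$, the claim follows from the monotonicity of $K^t_n$ in $t$. Otherwise $p(t')=\infty$ at some continuity point $t'<t$. Suppose that $K_n^t(iy)$ is bounded along a subsequence. Then $F(iy)=\langle F,k_n\rangle_n$ on $\cE_t$ with $\|k_n\|_n$ bounded, and we may assume $k_n\wto\hat k$. Given $g\in\cB$, choose $F_n\in\cE_{t'}$ with $\|F_n-\hat g\|_n\to0$. For $u=(t-t')/2$ we have $e^{iu\lambda}F_n\in\cE_t$, so
\[
\langle e^{iu\lambda}F_n,k_n\rangle_n=e^{-uy}\langle F_n,k_n\rangle_n .
\]
In the limit, $\langle g(\cdot-u),k\rangle=e^{-uy}\langle g,k\rangle$ for all $g\in\cB$. A nonzero translation has no eigenvectors in $L^2(\R)$, so $k=0$. But $\langle g,k\rangle=\hat g(iy)$ whenever $\hat g\in\cE_t$, which is a contradiction.

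(iii) Necessity is the case $y=0$ above. Conversely, if $I_n$ converges as stated, then by (i) and necessity every subsequence has a further subsequence with preview $p$.
\end{proof}

\subsection{Autoregressive Approximations with a Prescribed Preview}

\begin{theorem}\label{thm:real}
For every $p\in\sP^d$ there is a sequence that satisfies (N1)--(N2) and has preview $p$. It can be chosen with absolutely continuous paths and canonical lifts.
\end{theorem}

We recall the Bernstein--Szeg\H o measures \cite[Sections 1.7 and 3.2]{Simon}. Let $\beta_k\in(-1,1)$ vanish for $k\ge N$. Put $\varphi_0=\varphi_0^*=1$ and
\[
\varphi_{k+1}=\frac{z\varphi_k-\beta_k\varphi_k^*}{\sqrt{1-\beta_k^2}},\qquad
\varphi^*_{k+1}=\frac{\varphi^*_k-\beta_kz\varphi_k}{\sqrt{1-\beta_k^2}} .
\]
Then $\varphi_N^*$ has no zeros in the closed unit disc, and the polynomials $\varphi_k$ are orthonormal for $d\nu=|\varphi_N^*(e^{i\theta})|^{-2}d\theta/2\pi$. If $\psi_k,\psi_k^*$ are generated in the same way by $-\beta_k$, then $\operatorname{Re}(\psi_N^*/\varphi_N^*)=|\varphi_N^*|^{-2}$ on the unit circle. From now on we write
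\[
\mm(v)=\int_\R\frac{v(x)}{\pi(1+x^2)}\,dx .
\]

\begin{proof}
\emph{Step 1: smooth previews.} Let $d=1$. Let $p$ be $C^1$ and nondecreasing, with $p(0)=0$ and $\supp p'\subset(0,L)$ for an integer $L$. Define a continuous function $\rho\ge1$ by $(\rho+1/\rho)/2=1+2p'$. For even $N$, put $\epsilon=L/N$ and
\[
r_k=\rho(k\epsilon)^{(-1)^k},\qquad \frac{1-\beta_k}{1+\beta_k}=\frac{r_{k+1}}{r_k},\qquad f^N(\lambda)=|\varphi_N^*(e^{i\epsilon\lambda})|^{-2}.
\]
Here $r_0=1$, and $r_k=1$ for $k\ge N$. The function $f^N$ is an even, bounded spectral density. We claim that, as $N\to\infty$,
\begin{equation}\label{AR}
\mm(|f^N-1|)\to0,\qquad I^N(t)\to t+2p(t)\ \text{ uniformly on bounded sets},
\end{equation}
where $I^N$ is the Fisher information for $f^N$.

For $\lambda\in\C$, put $\omega=\epsilon\lambda/2$ and $z=e^{2i\omega}$. Define $x_k,y_k$ by
\[
e^{-ik\omega}\varphi_k(z)=r_k^{1/2}x_k+ir_k^{-1/2}y_k,\qquad e^{-ik\omega}\varphi^*_k(z)=r_k^{1/2}x_k-ir_k^{-1/2}y_k .
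\]
The recursion becomes
\[
\binom{x_{k+1}}{y_{k+1}}=\begin{pmatrix}\cos\omega&-r_k^{-1}\sin\omega\\ r_k\sin\omega&\cos\omega\end{pmatrix}\binom{x_k}{y_k},\qquad\binom{x_0}{y_0}=\binom10 .
\]
The product of two consecutive matrices is $I+\epsilon\lambda(1+2p'(k\epsilon))\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)+o(\epsilon)$, uniformly in $k$. Hence $e^{-iN\omega}\varphi_N^*(z)\to e^{-i\lambda(L/2+p(L))}$. Changing the signs of the $\beta_k$ replaces $r_k$ by $1/r_k$, so $e^{-iN\omega}\psi_N^*(z)$ has the same limit.

Taking $\lambda$ real gives $f^N\to1$ pointwise. The function $\operatorname{Re}(\psi_N^*/\varphi_N^*)(e^{i\epsilon\lambda})$ is the bounded harmonic extension of $f^N$ to the upper half-plane. Taking $\lambda=i$ therefore gives $\mm(f^N)\to1$. Scheff\'e's lemma proves the first part of \eqref{AR}.

For real $g$ supported in $[0,j\epsilon]$ and $0<s<\epsilon$, let $Q_s(z)=\sum_{k<j}g(s+k\epsilon)z^k$. Expanding $f^N$ in its Fourier series gives
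\[
\int|\hat g|^2f^N\,d\mu=\int_0^\epsilon\|Q_s\|_{L^2(\nu)}^2\,ds,\qquad\int g=\int_0^\epsilon Q_s(1)\,ds .
\]
By Cauchy--Schwarz, $I^N(j\epsilon)=\epsilon\sum_{k<j}\varphi_k(1)^2$, with the extremum attained for $Q_s$ proportional to $\sum_{k<j}\varphi_k(1)\varphi_k$ and independent of $s$. Since $\varphi_k(1)^2=r_k$ and $I^N$ is nondecreasing, the second part of \eqref{AR} follows.

\emph{Step 2: general previews.} Every $p\in\sP$ is the limit, at its continuity points, of functions as in Step 1. A diagonal choice gives bounded densities $f_n$ with $\mm(|f_n-1|)\to0$ and $I_n(t)\to t+2p(t)$ at these points. Then \eqref{W} holds, and the preview is $p$ by Theorem \ref{thm:exist}(iii). Make this construction for each component.

\emph{Step 3: rough convergence.} In each component, replace $f_n$ by $f_n/(1+\delta^2\lambda^2)$, and couple the noises through Fourier multipliers as in Lemma \ref{lem:rough}. For fixed $\delta>0$,
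\[
\int\frac{(\sqrt{f_n}-1)^2}{1+\delta^2\lambda^2}\,d\mu\to0 .
\]
So, as $n\to\infty$, the filtered noises converge in probability in the Sobolev space $H^1(0,T)$ to the noise with density $(1+\delta^2\lambda^2)^{-1}$. This implies convergence of the canonical lifts. By Lemma \ref{lem:rough}, the limit lifts converge to $\mathbf W$ as $\delta\to0$. Hence (N2) holds if $\delta=\delta_n\to0$ slowly enough.

\emph{Step 4: the filter preserves the preview.} Fix a component and mark the filtered objects by a tilde. Multiplication $M_n$ by $(1-i\delta_n\lambda)^{-1}$ is unitary from $L^2(\tilde\mu_n)$ to $L^2(\mu_n)$. For each window,
\[
Z_n\subset M_n\tilde Z_n\subset Z_n+\C\,(1-i\delta_n\lambda)^{-1}.
\]
The first inclusion holds because $\hat g=M_n(g+\delta_ng')^\wedge$ for smooth $g$ supported inside the window, and these $\hat g$ are dense in $Z_n$ by dominated convergence. The second follows from \eqref{div} with $z=-i/\delta_n$. Thus $M_n\tilde\Pi_nM_n^{-1}-\Pi_n$ has rank at most one.

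For $g\in C_c^\infty(\R)$ we have $\|M_n\hat g-\hat g\|_n\le\delta_n\|\lambda\hat g\|_n\to0$. So any subsequential limits $\tilde\Pi$ and $\Pi$ differ by an operator of rank at most one. By Proposition \ref{prop:01}, both are multiplication operators on $L^2(\R)$. They are therefore equal, and the filtered noise has preview $p$.
\end{proof}

\subsection{A Spectral Formula for the Preview}

In this subsection the noise is scalar and satisfies (N1) and \eqref{W}. Let $f_n$ be the density of the absolutely continuous part of $\mu_n$, and put $q_n=\log^+(1/f_n)$. Let $(C_s)_{s\ge0}$ be the symmetric Cauchy process started at $0$, so that $C_y$ has density $P_y(x)=y/(\pi(x^2+y^2))$. We write $P_yv$ for the convolution with $P_y$. For $q\ge0$ define
\[
S_tq(x)=\inf_\tau\E\big[t\tau+q(x+C_\tau)\big],
\]
where $\tau$ ranges over the finite stopping times of $C$. The process $C$ moves on the frequency axis, and the length $t$ of the observation window is its cost of waiting.

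\begin{theorem}\label{thm:stop}
Suppose (N1) and \eqref{W} hold and $\mu_n=f_n\mu$. Suppose that, for a constant $L\ge1$, each $f_n$ is at most $L$ and each $\log f_n$ is $L$-Lipschitz. Then the noise has preview $p\in\sP$ if and only if, at each continuity point $t$ of $p$,
\begin{equation}\label{formula}
p(t)=\lim_{n\to\infty}\frac1{2\pi}\int_\R\ \inf_\tau\E\Big[t\tau+\log^+\frac1{f_n(x+C_\tau)}\Big]\frac{dx}{1+x^2}.
\end{equation}
In particular, for such spectra the preview is either concave and finite or identically infinite.
\end{theorem}

The choice $\tau=0$ gives the logarithmic integral of Szeg\H o and Krein, which governs prediction from the infinite past. The option to wait accounts for the finite window. We prove the theorem through four lemmas.

Fix $t>0$. Call a bounded Lipschitz function $v$ on $\R$ a \emph{subsolution} if $v\le ty+P_yv$ for all $y>0$. In that case $ts+v(x+C_s)$ is a submartingale, so $v\le S_tq$ whenever $v\le q$.

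\begin{lemma}\label{lem:sub}
A bounded Lipschitz function $v$ is a subsolution if and only if $u_v(x+iy):=t|y|+P_{|y|}v(x)$ is subharmonic on $\C$.
\end{lemma}
\begin{proof}
Both properties are preserved by mollification in $x$ and by uniform limits. So we may assume that $v$ has bounded derivatives of all orders. Then $\partial_yu_v$ is bounded and harmonic in the upper half-plane, and continuous up to $\R$. The distribution $\Delta u_v$ is carried by $\R$, with density $2\partial_yu_v(x+i0)$. By the maximum principle, each property is equivalent to $\partial_yu_v(x+i0)\ge0$ for all $x$.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $q\ge0$ be $L$-Lipschitz. Then $v^M=S_t(q\wedge M)$ is an $L$-Lipschitz subsolution, $0\le v^M\le q$, and $v^M\uparrow S_tq$ as $M\to\infty$.
\end{lemma}
\begin{proof}
The bounds and the Lipschitz property are immediate. For the subsolution property, wait until time $y$ and then use a nearly optimal rule for the position reached, rounded to a fine grid.

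Let $v=\lim_Mv^M\le S_tq$, which is also $L$-Lipschitz. Fix $x$ and $\eta,R>0$. Put
\[
\tau^\eta=\inf\{s:(q-v)(x+C_s)\le\eta\},\qquad\rho=\tau^\eta\wedge R\wedge\inf\{s:|C_s|>R\}.
\]
Take $M\ge\max_{|r|\le R}q(x+r)$, so that $(q\wedge M-v^M)(x+C_s)>\eta$ for $s<\rho$. Let $Y_s=ts+v^M(x+C_s)$, and let $\tau_j$ be a minimizing sequence for $v^M(x)$. By the submartingale property,
\[
v^M(x)\le\E Y_{\tau_j\wedge\rho}\le\E Y_{\tau_j}\le v^M(x)+o(1)-\eta\,\mathbb P(\tau_j<\rho).
\]
Hence $\mathbb P(\tau_j<\rho)\to0$, and $\E Y_\rho=v^M(x)$. Let $M\to\infty$ and then $R\to\infty$. By monotone convergence and Fatou's lemma, $\tau^\eta$ is finite and $\E[t\tau^\eta+v(x+C_{\tau^\eta})]\le v(x)$. Therefore $S_tq(x)\le v(x)+\eta$.
\end{proof}

The next two lemmas do not assume that $\log f_n$ is Lipschitz. We write $\bar q(x)=\int_{x-1/2}^{x+1/2}q$. Since $|\partial_x\log P_y|\le1/y$, and $P_y\le yP_1$ for $y\ge1$, every $q\ge0$ satisfies
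\begin{equation}\label{poisson}
e^{-1/(2y)}P_yq(0)\le P_y\bar q(0)\le e^{1/(2y)}P_yq(0),\qquad P_yq(0)\le y\,\mm(q)\qquad(y\ge1).
\end{equation}

\begin{lemma}[Upper bound]\label{lem:upper}
Let the noise have preview $p$, and let $t$ be a continuity point of $p$. If $v_n\ge0$ are measurable and $S_t\bar q_n\le v_n+A$ for all large $n$, then $2p(t)\le\liminf\mm(v_n)$. Moreover,
\begin{equation}\label{szego}
2p(t)\le\liminf\mm(q_n).
\end{equation}
\end{lemma}
\begin{proof}
Let $F\in\cE_t$ with $\|F\|_n\le1$, and put $\Lambda(z)=\int_{-1/2}^{1/2}\log^+|F(z+s)|^2ds$. This function is subharmonic, and $\Lambda-t|\im z|$ is bounded above. Its restriction $v$ to $\R$ is bounded and Lipschitz. By the Phragm\'en--Lindel\"of principle, $\Lambda\le u_v$, with equality on $\R$. So $u_v$ has the sub-mean value property at real points, and it is harmonic elsewhere. By Lemma \ref{lem:sub}, $v$ is a subsolution.

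On $\R$ we have $\log^+|F|^2\le|F|^2f_n+q_n$, so $v\le2\pi+\bar q_n$. Consequently $v\le2\pi+S_t\bar q_n\le A+v_n$. Also $\log|F(iy)|^2\le ty+P_y(\log^+|F|^2)(0)$. Using \eqref{poisson} and taking the supremum over $F$, we get
\[
\log K_n^t(iy)\le ty+e^{1/(2y)}\big(A+P_yv_n(0)\big),\qquad y\ge1 .
\]
Bound $P_yv_n(0)$ by $y\,\mm(v_n)$ and let $n\to\infty$, using \eqref{kernel}. Then divide by $y$ and let $y\to\infty$. For \eqref{szego}, take $v_n=\bar q_n$ and use $P_y\bar q_n(0)\le e^{1/(2y)}y\,\mm(q_n)$ instead.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
Let the noise have preview $p$, and let $t>0$. Let $v_n\ge0$ be $L$-Lipschitz subsolutions such that $v_n\to0$ locally uniformly and $\mu_n\le Le^{-v_n}\mu$. Then $2p(t)\ge\limsup\mm(v_n)$.
\end{lemma}
\begin{proof}
Let $0<s<\limsup\mm(v_n)$. Pass to a subsequence and multiply $v_n$ by a factor in $(0,1]$, so that $\mm(v_n)=s$. The hypotheses are preserved. Put $u_n=u_{v_n}$, which is subharmonic. Since $P_y(x-r)/P_1(r)\to y$ as $|r|\to\infty$, and $v_n\to0$ locally uniformly,
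\begin{equation}\label{ulim}
u_n(z)\to(t+s)\im z\quad\text{locally uniformly in the upper half-plane.}
\end{equation}
For $0<y\le1$ and $R=2+2|x|$,
\begin{equation}\label{strip}
P_yv_n(x)\le v_n(x)+L\int_{|r|\le R}|r|P_y(r)\,dr+\int_{|r|>R}\frac{v_n(x+r)}{\pi r^2}\,dr\le v_n(x)+A\log(2+|x|),
\end{equation}
because the last integral is at most $9s/4$.

Fix $Y\ge2$. In the rest of the proof $n$ is large, depending on $Y$, and $A$ depends on neither $n$ nor $Y$. Let $\chi$ be a translate of a fixed smooth cutoff, equal to $1$ near $iY$ and supported in the unit disc around $iY$. Apply H\"ormander's theorem with
\[
\Phi=u_n+\log|z-iY|^2,\qquad\omega=e^{(t+s)Y/2}\,\bar\partial\chi .
\]
By \eqref{ulim}, $\int|\omega|^2e^{-\Phi}\le A$. The solution $\Theta$ is holomorphic near $iY$. It vanishes there because $e^{-\Phi}$ is not integrable near that point. Hence $F=e^{(t+s)Y/2}\chi-\Theta$ is entire. Since $|z-iY|^2\le(1+Y^2)(1+|z|^2)$,
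\[
F(iY)=e^{(t+s)Y/2},\qquad\int_\C|F|^2e^{-u_n}(1+|z|^2)^{-3}\le AY^2 .
\]
The area mean inequality gives $|F(z)|^2\le AY^2(2+|z|)^6\exp\big(\max_{|z'-z|\le1}u_n(z')\big)$. As $v_n$ is bounded, $F$ is the Fourier transform of a distribution supported in $[-t/2,t/2]$. By \eqref{strip}, $|F(x)|^2e^{-v_n(x)}\le AY^2(2+|x|)^A$ on $\R$.

Let $t'>t$ be a continuity point of $p$. Let $\psi$ be a smooth even probability density supported in $[-(t'-t)/2,(t'-t)/2]$. Then $F\hat\psi\in\cE_{t'}$, $\hat\psi(iY)\ge1$, and $\|F\hat\psi\|_n^2\le A_\psi Y^2$. Therefore
\[
K_n^{t'}(iY)\ge e^{(t+s)Y}/(A_\psi Y^2).
\]
Let $n\to\infty$, using \eqref{kernel}, and then $Y\to\infty$. This gives $t'+2p(t')\ge t+s$. Finally let $t'\downarrow t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stop}]
The functions $f_n$ are uniformly bounded and equicontinuous. By \eqref{W}, they converge to $1$ locally uniformly, so $q_n\to0$ locally uniformly. Suppose the preview is $p$, and let $t$ be a continuity point. Since $\bar q_n\le q_n+L$, Lemma \ref{lem:upper} gives $2p(t)\le\liminf\mm(S_tq_n)$.

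Since $f_n\le Le^{-q_n}$, Lemma \ref{lem:lower} applies to $v_n=S_t(q_n\wedge M_n)$ for any finite $M_n$. Choosing $M_n$ large and using Lemma \ref{lem:trunc}, we get $2p(t)\ge\limsup\mm(S_tq_n)$. This proves \eqref{formula}. The converse follows by applying this to the subsequences provided by Theorem \ref{thm:exist}(i). The last claim holds because $t\mapsto\mm(S_tq_n)$ is nonnegative, nondecreasing and concave.
\end{proof}

By Theorem \ref{thm:real}, non-concave previews exist. So \eqref{formula} cannot hold without some regularity assumption on the spectrum.

\section{Main Results}

\subsection{General Limit Theorem}

Fix $p\in\sP^d$. Call $\epsilon>0$ a \emph{good step} if each $k\epsilon$, $k\ge1$, is a continuity point of every $p_i$. All but countably many $\epsilon$ are good. An \emph{elementary policy} for \eqref{ideal} has a good step $\epsilon$ and takes the form
\[
U_t=\mathsf u_k\big(W^i(s):(i,s)\in\mathcal S_k\big),\qquad k\epsilon\le t<(k+1)\epsilon .
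\]
Here $\mathsf u_k$ is continuous with values in $\cP(\Act)$, $\mathcal S_0$ is empty, and for $k\ge1$ the set $\mathcal S_k$ consists of finitely many pairs with $0\le s\le k\epsilon+p_i(k\epsilon)$. The \emph{predicted version} of this policy is
\begin{equation}\label{pred}
U^n_t=\mathsf u_k\big(\E[\xi^{n,i}(s)\mid\sF^n_{k\epsilon}]:(i,s)\in\mathcal S_k\big),\qquad k\epsilon\le t<(k+1)\epsilon .
\end{equation}
It is admissible for the true model. The predictions in \eqref{pred} are linear in the observed noise.

\begin{theorem}\label{thm:limit}
Suppose (A1)--(A2) and (N1)--(N2) hold and the noise has preview $p\in\sP^d$. Then, for both cost criteria, $V^n\to V(p)$. For each $\delta>0$ there is an elementary policy $U$ with $J(U)\le V(p)+\delta$. The predicted version of any such policy satisfies
\[
J^n(U^n)\le V^n+2\delta\qquad\text{for all large }n .
\]
\end{theorem}

\begin{proof}
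Truncating the discounted cost at time $T$ changes all costs by at most $\|c\|_\infty e^{-\alpha T}/\alpha$. So it suffices to treat the bounded continuous functional $\Gamma$ of Lemma \ref{lem:cont}. Controls are extended beyond $T$ by a fixed action.

For a relaxed control $U$ and a good step $\epsilon$, let $\zeta_k$ be the average of $U$ over $[(k-1)\epsilon,k\epsilon)$, and let $\zeta_0$ be a fixed action. Let $U^{(\epsilon)}$ equal $\zeta_k$ on $[k\epsilon,(k+1)\epsilon)$. Then $U^{(\epsilon)}\to U$ weakly as $\epsilon\to0$.

\emph{Step 1: upper bound.} If $U$ is admissible for \eqref{ideal}, then $J(U^{(\epsilon)})\to J(U)$ and $\zeta_k$ is $\sG_{k\epsilon}$-measurable. Approximate $\zeta_k$ in probability by a finitely valued function of finitely many of the variables that generate $\sG_{k\epsilon}$. Then replace the indicator functions by a continuous partition of unity, using the convexity of $\cP(\Act)$. This shows that $V(p)$ is the infimum of $J$ over elementary policies.

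Let $U$ be elementary, with predicted version $U^n$. The components are independent, so the prediction of $\xi^{n,i}$ given $\sF_t^n$ uses only the past of $\xi^{n,i}$. By \eqref{prev} and (N2), $(\bxi^n,U^n)$ converges in law to $(\mathbf W,U)$. Hence
\begin{equation}\label{upperJ}
J^n(U^n)\to J(U),\qquad\text{and so}\qquad\limsup V^n\le V(p).
\end{equation}

\emph{Step 2: limits of admissible controls.} Let $U^n$ now be arbitrary admissible controls. By compactness, along a subsequence $(\bxi^n,U^n)$ converges in law to some $(\mathbf W,U)$, where the noise is taken on the whole half-line with the topology of local convergence. Then $J^n(U^n)\to\E\Gamma(\mathbf W,U)$.

Let $t$ be a continuity point of all $p_i$, and put $\theta_i=t+p_i(t)$. By Gaussianity, the residuals $\xi^{n,i}(s)-\E[\xi^{n,i}(s)\mid\sF_t^n]$ are jointly independent of $\sF_t^n$. They are therefore independent of the predictions together with $U^n|_{[0,t]}$. By \eqref{prev}, any finitely many residuals and predictions converge in law, jointly with $U^n|_{[0,t]}$, to the variables $W^i(s)-W^i(s\wedge\theta_i)$ and $W^i(s\wedge\theta_i)$. Thus
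\begin{equation}\label{indep}
\sG'_t:=\sigma\big(W^i(s)-W^i(s\wedge\theta_i):s\ge0,\ i\le d\big)\quad\text{is independent of}\quad\sG_t\vee\sigma(U|_{[0,t]}).
\end{equation}

\emph{Step 3: lower bound.} Form $U^{(\epsilon)}$ from this limit $U$. We have $\sigma(W)=\sG_{k\epsilon}\vee\sG'_{k\epsilon}$. So, by \eqref{indep}, the conditional law of $\zeta_k$ given $(W,\zeta_1,\dots,\zeta_{k-1})$ is measurable with respect to $\sG_{k\epsilon}\vee\sigma(\zeta_1,\dots,\zeta_{k-1})$. Sample successively from these conditional laws, using independent uniform variables that are independent of $W$. This reproduces the joint law of $(W,U^{(\epsilon)})$. For each fixed value of the uniform variables, the resulting control is admissible for \eqref{ideal}. By Fubini's theorem, $\E\Gamma(\mathbf W,U^{(\epsilon)})\ge V(p)$.

Letting $\epsilon\to0$ gives $\E\Gamma(\mathbf W,U)\ge V(p)$. Hence $\liminf V^n\ge V(p)$. Together with \eqref{upperJ}, this proves all the claims.
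\end{proof}

\begin{theorem}[Classification]\label{thm:class}
Consider noise sequences satisfying (N1)--(N2) and problems satisfying (A1)--(A2).
\begin{itemize}
\item[(i)] Every such sequence has a subsequence and a $p\in\sP^d$ such that, along this subsequence, $V^n\to V(p)$ for every problem.
\item[(ii)] Every $p\in\sP^d$ arises in this way.
\item[(iii)] If $p\ne\tilde p$, then $V(p)\ne V(\tilde p)$ for some problem.
\item[(iv)] The optimal costs $V^n$ converge for every problem if and only if there is $p\in\sP^d$ such that, for each $i$, the Fisher information of the $i$th component converges to $t+2p_i(t)$ at the continuity points of $p_i$. The limit is then $V(p)$.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Theorems \ref{thm:exist}, \ref{thm:real} and \ref{thm:limit}.

For (iii), we may assume that $p_i<\tilde p_i$ at a common continuity point. Then there are $0<t<t'$ and $s<s'$ with
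\[
t'+p_i(t')<s<s'<t+\tilde p_i(t).
\]
Take a nonzero real $\phi\in C_c^\infty(s,s')$ and a smooth probability density $\chi$ supported in $(t,t')$. Let $\Act=[-1,1]$, $T=s'$, $x=0$ and
\[
dX^1=dr,\qquad dX^2=\phi(X^1)\,dW^i(r),\qquad dX^3=\chi(X^1)\,\zeta\,dr .
\]
Let $c=0$ and $H(x_1,x_2,x_3)=\min\{(\tanh x_2-x_3)^2,4\}$. With preview $\tilde p$, the variable $X^2(T)$ is known at time $t$, so $V(\tilde p)=0$. With preview $p$, it is independent of $X^3(T)$, so $V(p)\ge\Var(\tanh X^2(T))>0$.

For (iv), suppose the optimal costs converge for every problem. By (iii) and Theorem \ref{thm:limit}, all subsequential previews coincide. So the whole sequence has a preview, and Theorem \ref{thm:exist}(iii) applies. The converse follows from Theorems \ref{thm:exist}(iii) and \ref{thm:limit}.
\end{proof}

\begin{remark}
Step 1 of the proof of Theorem \ref{thm:limit} uses only (N2) and the covariance of the noise, once the predictions are read as linear projections. So $\limsup V^n\le V(p)$ also holds for every centered non-Gaussian sequence that satisfies (N2) and has the same covariances. Among near-Brownian noises with given spectra, the Gaussian one is asymptotically the least favorable.
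\end{remark}

\subsection{Application: Systems Driven by Wide-Band Noise}

Let $\phi\in L^1(\R)\cap L^2(\R)$ be real with $\int\phi=1$. Consider the mollified Brownian motion
\begin{equation}\label{moll}
\dot\xi^n(t)=\int n\,\phi(n(t-s))\,dW(s).
\end{equation}
Its spectral density is $f(\lambda/n)$, where $f=|\hat\phi|^2$ is even, continuous and bounded, with $f(0)=1$. Independent noises of this form satisfy (N2) by Lemma \ref{lem:rough}, so Theorem \ref{thm:limit} applies once the preview is known. For a Borel set $D\subset\R$, let $e_D(x)$ be the expected time at which $x+C$ first lies outside $D$.

\begin{theorem}\label{thm:moll}
Suppose that $\int_{|\lambda|>R}\lambda^{-2}\log^+(1/f)\,d\lambda<\infty$ for some $R>0$, and that the zero set of $f$ has countable boundary. Let $G$ be the interior of this zero set. Then \eqref{moll} has preview
\[
p(t)=\kappa t,\qquad\kappa=\frac1{2\pi}\int_G\frac{e_G(x)}{x^2}\,dx<\infty .
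\]
In particular, $\kappa>0$ if and only if $\hat\phi$ vanishes on some interval.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:exist}(i), we may assume that there is a preview $p$. Let $t$ be a continuity point. Enlarge $R$ so that $f(R)>0$. Then $Z=\{f=0\}\cap[-R,R]$ is a compact subset of $(-R,R)\setminus\{0\}$ with interior $G$. For small $\eta>0$ put
\[
G_\eta=\{x:\dist(x,G^c)>\eta\},\qquad G^\eta=\{x:\dist(x,Z)<\eta\}.
\]
We use standard properties of the Cauchy process \cite{Bertoin}. It is quasi-left-continuous, does not hit points, and has jump intensity $dr/(\pi r^2)$. For bounded $D$, the function $e_D$ is bounded and $e_{nD}(nx)=ne_D(x)$.

As $\eta\downarrow0$, quasi-left-continuity gives $e_{G_\eta}\uparrow e_G$. Also $e_{G^\eta}\downarrow e_Z$, and $e_Z=e_G$ a.e.\ because $Z\setminus G$ is countable. For any bounded $v$ with compact support in $\R\setminus\{0\}$,
\begin{equation}\label{scale}
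\mm\big(n\,v(\cdot/n)\big)\longrightarrow\int\frac{v(x)}{\pi x^2}\,dx .
\end{equation}

\emph{Lower bound.} The Markov property gives $e_{G_\eta}\le y+P_ye_{G_\eta}$. Let $v$ be the convolution of $e_{G_\eta}$ with a smooth probability density supported in $(-\eta,\eta)$. It is bounded and Lipschitz, vanishes outside $G$, and satisfies the same inequality. So the functions $v_n=tn\,v(\cdot/n)$ are uniformly Lipschitz subsolutions. They vanish outside $nG$, and $f(\cdot/n)$ vanishes on $nG$. Lemma \ref{lem:lower} and \eqref{scale} give $2p(t)\ge t\int v(x)\,dx/(\pi x^2)$. Letting $\eta\to0$, we get $p(t)\ge\kappa t$.

\emph{Upper bound.} Let $q^\eta=\log^+(1/f)$ outside $G^{\eta/2}$, and $q^\eta=0$ on $G^{\eta/2}$. This function is bounded on a neighborhood of $[-R,R]$ and satisfies $\mm(q^\eta)<\infty$. It is continuous at $0$ and vanishes there. Let $\tilde q_n(x)$ be the average of $q^\eta(\cdot/n)$ over $[x-1/2,x+1/2]$. For $n>1/\eta$ we have $\bar q_n=\tilde q_n$ outside $nG^\eta$.

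Use the rule that stops when $x+C$ first lies outside $nG^\eta$. If $x\notin nG^\eta$, its cost is $\tilde q_n(x)$. If $x\in nG^\eta$, rescale by $n$. The closure of $G^\eta$ lies in $(-R,R)$. By the compensation formula, the exit distribution from $G^\eta$ therefore has density at most $A/\lambda^2$ on $\{|\lambda|>R\}$, uniformly in the starting point. So the expected terminal cost is bounded uniformly in $x$ and large $n$. In both cases
\[
S_t\bar q_n\le tn\,e_{G^\eta}(\cdot/n)+\tilde q_n+A .
\]
By \eqref{poisson}, $\mm(\tilde q_n)\le e^{1/2}P_{1/n}q^\eta(0)\to0$. Lemma \ref{lem:upper} and \eqref{scale} give $2p(t)\le t\int e_{G^\eta}(x)\,dx/(\pi x^2)$. Letting $\eta\to0$, we get $p(t)\le\kappa t$.
\end{proof}

\begin{example}[One stop band]\label{ex:notch}
Let $\hat\phi$ be smooth, real and even, with $\hat\phi(0)=1$ and $\hat\phi(\lambda)=e^{-|\lambda|^{1/2}}$ for large $|\lambda|$. Let it vanish exactly on $\lambda_1\le|\lambda|\le\lambda_2$, where $0<\lambda_1<\lambda_2$. Then $\phi$ is a Schwartz function. On $(\lambda_1,\lambda_2)$ we have $e_{(\lambda_1,\lambda_2)}(x)=\sqrt{(x-\lambda_1)(\lambda_2-x)}$ by \cite{Getoor}. Hence
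\[
\kappa\ge\frac1\pi\int_{\lambda_1}^{\lambda_2}\frac{\sqrt{(x-\lambda_1)(\lambda_2-x)}}{x^2}\,dx=\frac{\lambda_1+\lambda_2}{2\sqrt{\lambda_1\lambda_2}}-1 .
\]
A stop band of one octave gives $\kappa>0.06$. The band $[n\lambda_1,n\lambda_2]$ leaves every bounded range of frequencies, yet the limiting controller sees ahead by more than six percent of the elapsed time.
\end{example}

\begin{example}[Butterworth filters]
Let $f_n(\lambda)=(1+(\lambda/n)^{2N_n})^{-1}$, where the orders $N_n\ge1$ satisfy $N_n/n\to\theta<\infty$. Lemma \ref{lem:rough} applies. We show that the preview is the constant $2\theta/\pi$; as before, we may assume that a preview $p$ exists. The function $q_n$ differs from $2N_n\log^+|\lambda/n|$ by at most $\min\{1,(\lambda/n)^2\}$. Hence $P_Yq_n(0)\to4\theta Y/\pi$ for each $Y>0$, and \eqref{szego} gives $p\le2\theta/\pi$.

For the reverse bound, write $1/f_n=|B_n|^2$, where the polynomial $B_n$ has no zeros in the upper half-plane. Then $\log|B_n(iY)|^2=P_Yq_n(0)$. Let $\psi$ be a smooth even probability density supported in $[-t/2,t/2]$. Then $B_n\hat\psi\in\cE_t$ and $\|B_n\hat\psi\|_n=\|\psi\|$. Using \eqref{kernel} and letting $Y\to\infty$ gives $t+2p(t)\ge4\theta/\pi$. Now let $t\to0$ and use the monotonicity of $p$.
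\end{example}

The last example shows that a nonzero preview lowers the optimal cost even for a scalar, nondegenerate system that satisfies the assumptions of \cite{PSY}.

\begin{example}[Loss of the Brownian design]\label{ex:loss}
Let $m=d=1$, $x=0$, $\Act=[-1,1]$, $b=\zeta$, $\sigma=1$, $c=\zeta^2$ and $H(x)=2\eta\sin x$, where $0<\eta<\min(1,1/T)$. By Jensen's inequality, it suffices to consider ordinary controls $u_t$. Put $\theta(t)=(t+p(t))\wedge T$ and
\[
M_t=\E[\cos W(T)\mid\sG_t]=e^{-(T-\theta(t))/2}\cos W(\theta(t)).
\]
Expand $H$ around $W(T)$ and use $(\int_0^Tu)^2\le T\int_0^Tu^2$. The cost of $u$ then lies between the two quantities $\E\int_0^T[(1\pm\eta T)u_t^2+2\eta u_tM_t]\,dt$. Minimizing pointwise gives
\[
-\frac{\eta^2\,\Xi(p)}{1-\eta T}\le V(p)\le-\frac{\eta^2\,\Xi(p)}{1+\eta T},\qquad\Xi(p)=\int_0^T\E M_t^2\,dt=e^{-T}\int_0^T\cosh\theta(t)\,dt .
\]
If $p$ is not identically zero on $(0,T)$, then $\Xi(p)>\Xi(0)$, so $V(p)<V(0)$ for small $\eta$. The true cost of a fixed Lipschitz feedback converges to its Brownian cost \cite{PSY}, which is at least $V(0)$. Its excess over $V^n$ is therefore asymptotically at least $V(0)-V(p)>0$. This applies to the mollifier of Example \ref{ex:notch}. It does not contradict the theorems of \cite{PSY}, which compare Lipschitz feedbacks only with each other.
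\end{example}

\section{Conclusion}

For independent Gaussian noises with stationary increments, the white-noise limit of a drift control problem is determined by two objects. The rough path limit gives the dynamics. A nondecreasing preview function for each component gives the information. Every such function occurs, and it can be computed from the Fisher information about a constant drift. Near-optimal design then separates into linear prediction of the noise and a Brownian control problem with preview.

By \eqref{szego}, a positive preview requires a logarithmic integral that does not vanish in the limit. In the wide-band examples this means exponentially strong attenuation. For instance, adding to \eqref{moll} an independent white noise of intensity $\epsilon_n\to0$ with $\log(1/\epsilon_n)=o(n)$ removes the preview.

The classification does not cover correlated components, non-Gaussian noise, or control in the diffusion coefficient. Nor does it cover the Wong--Zakai and Karhunen--Lo\`eve approximations, whose increments are not stationary. For correlated components, Titchmarsh's theorem no longer forces the predictable directions to form intervals, and we leave the description of the limits open.

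\begin{thebibliography}{99}

\bibitem{Aldous} D. Aldous. \emph{Weak Convergence and the General Theory of Processes}. Unpublished monograph, 1981.

\bibitem{BGT} N. M. Babayan, M. S. Ginovyan and M. S. Taqqu. Extensions of Rosenblatt's results on the asymptotic behavior of the prediction error for deterministic stationary sequences. arXiv:2006.00430.

\bibitem{BBBE} J. Backhoff-Veraguas, D. Bartl, M. Beiglb\"ock and M. Eder. All adapted topologies are equal. \emph{Probab. Theory Related Fields} 178, 2020.

\bibitem{BB} P. Bank and F. Bielert. Causal Hamilton--Jacobi--Bellman equations for anticipative stochastic optimal control. arXiv:2507.08657.

\bibitem{Bertoin} J. Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{dB} L. de Branges. \emph{Hilbert Spaces of Entire Functions}. Prentice-Hall, 1968.

\bibitem{DFG} J. Diehl, P. K. Friz and P. Gassiat. Stochastic control with rough paths. \emph{Appl. Math. Optim.} 75, 2017. arXiv:1303.7160.

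\bibitem{Dok} N. Dokuchaev. Predictability on finite horizon for processes with exponential decrease of energy on higher frequencies. \emph{Signal Processing} 90, 2010.

\bibitem{DM} H. Dym and H. P. McKean. \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press, 1976.

\bibitem{Eich} B. Eichinger. Asymptotics for Christoffel functions associated to continuum Schr\"odinger operators. \emph{J. Anal. Math.}, 2024.

\bibitem{ELS} B. Eichinger, M. Luki\'c and B. Simanek. An approach to universality using Weyl $m$-functions. arXiv:2108.01629.

\bibitem{ELW} B. Eichinger, M. Luki\'c and H. Woracek. Necessary and sufficient conditions for universality limits. arXiv:2409.18045.

\bibitem{FH} P. K. Friz and M. Hairer. \emph{A Course on Rough Paths}, 2nd edition. Springer, 2020.

\bibitem{Getoor} R. K. Getoor. First passage times for symmetric stable processes in space. \emph{Trans. Amer. Math. Soc.} 101, 1961.

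\bibitem{Hor} L. H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}, 3rd edition. North-Holland, 1990.

\bibitem{Kas} Y. Kasahara. Spectral theory of generalized second order differential operators and its applications to Markov processes. \emph{Japan. J. Math.} 1, 1975.

\bibitem{Koosis} P. Koosis. La plus petite majorante surharmonique et son rapport avec l'existence des fonctions enti\`eres de type exponentiel jouant le r\^ole de multiplicateurs. \emph{Ann. Inst. Fourier} 33, 1983.

\bibitem{Kushner} H. J. Kushner. \emph{Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}. Birkh\"auser, 1990.

\bibitem{KR} H. J. Kushner and W. J. Runggaldier. Nearly optimal state feedback controls for stochastic systems with wideband noise disturbances. \emph{SIAM J. Control Optim.} 25, 1987.

\bibitem{Levin} B. Ya. Levin. \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.

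\bibitem{MNT} A. M\'at\'e, P. Nevai and V. Totik. Szeg\H o's extremum problem on the unit circle. \emph{Ann. of Math.} 134, 1991.

\bibitem{PSY} S. Pradhan, Z. Selk and S. Y\"uksel. Robustness of optimal controlled diffusions with near-Brownian noise via rough paths theory. arXiv:2310.09967.

\bibitem{Simon} B. Simon. \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. American Mathematical Society, 2005.

\bibitem{Titch} E. C. Titchmarsh. The zeros of certain integral functions. \emph{Proc. London Math. Soc.} (2) 25, 1926.

\bibitem{Totik} V. Totik. Asymptotics for Christoffel functions for general measures on the real line. \emph{J. Anal. Math.} 81, 2000.

\end{thebibliography}

\end{document}
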